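\documentclass[preprint,11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newproof{pf}{Proof}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\ep}{\varepsilon}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\GC}{\mathcal{G}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\JC}{\mathcal{J}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\inv}{\mathrm{inv}}

\begin{document}

\begin{frontmatter}

\title{Two-sided bounds on the invariance entropy of uncertain systems via finite abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
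The invariance entropy of an uncertain control system is the infimal data rate at which a controller can keep the state in a set $Q$. Tomar, Kawan and Zamani bounded it from above by showing that the entropy of an invariant partition is a maximum cycle mean. We extend their formula to all invariant covers, give a dual formula, and approximate the invariance entropy itself from both sides. For a finite system with $|Q|=n$ and entropy $h<\infty$, and for $0<\ep\le1$, some cover with $O(\ep^{-1}n^{4+2h/\ep}\log n)$ elements is $\ep$-optimal. An exponent of order $h/\ep$ is necessary in the worst case. Moreover, $h$ can be computed to within $\ep$ in time $2^n$ times a polynomial. For continuous nonlinear dynamics with compact state and input constraints and an additive disturbance ball of radius $\rho>0$, we obtain upper and lower bounds from finite abstractions. Both converge to the entropy for all but countably many $\rho$ at which $Q$ is controlled invariant. For Lipschitz dynamics and almost every such $\rho$, their gap is at most linear in the grid size. Examples show that this rate is optimal for approximate model data, that no algorithm approximates the entropy at every $\rho$, and that the best partition can miss the entropy by an arbitrarily large amount.
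\end{abstract}

\end{frontmatter}

\section{Introduction}

When a sensor reports to a controller over a digital channel, only finitely many bits arrive in each time step. The rate needed to keep the state in a set $Q$ is measured by the \emph{invariance entropy (IE)} of $Q$. For uncertain systems, the IE was introduced in \cite{RZ,TRZ} under the name invariance feedback entropy. It is an infimum over all finite covers of $Q$, and the entropy of each cover is a limit of optimization problems over trees. The definition therefore does not lend itself to computation.

The main theorem of Tomar, Kawan and Zamani \cite[Thm.~1]{TKZ} evaluates this limit when the cover is a partition: it is the maximum cycle mean of a graph with one node per cell. This gives a computable upper bound on the IE. The authors leave open how far such bounds are from the IE, and how to compute lower bounds for nonlinear systems. In their uncertain example, the bound nearly doubles between the coarsest and the finest grid.

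In this paper, we address both questions. The results are as follows.
\begin{enumerate}
\item[(1)] The entropy of \emph{every} invariant cover is a minimum of maximum cycle means, and also a maximum of minimum cycle means (Theorem~\ref{thm:cover}). Passing to covers is necessary. There are systems with $n$ states in $Q$ and IE zero for which every invariant partition has entropy at least $\frac14\log n$ (Proposition~\ref{prop:gap}).

\item[(2)] Consider a finite system with $|Q|=n$ and IE $h<\infty$. The optimal number of bits for $\tau$ steps differs from $\tau h$ by at most $2n\log n$, although the controller has $2^n-1$ possible states of knowledge. For fixed $h$ and $\ep$, covers of size polynomial in $n$ come within $\ep$ of $h$. The value $h$ can be computed to within $\ep$ in time $2^n\,\mathrm{poly}(n,|U|,1/\ep)$, where $U$ is the input set (Theorem~\ref{thm:finite}). The degree of the polynomial bounding the cover size must grow like $h/\ep$ (Proposition~\ref{prop:size}).

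\item[(3)] Consider $x_{t+1}\in F(x_t,u_t)+\rho\B$, with $F$ continuous and compact-valued, $Q$ and $U$ compact, and $\B$ a unit ball. For $\rho>0$ and a fine enough grid, two finite abstractions enclose the IE. The enclosure shrinks to a point for all but countably many $\rho$ at which $Q$ is controlled invariant. For Lipschitz $F$, it shrinks at least linearly with the grid size for almost all such $\rho$ (Theorem~\ref{thm:cont}). Exceptions cannot be avoided, because the IE of rational piecewise affine systems cannot be computed within any fixed error (Proposition~\ref{prop:undec}).
\end{enumerate}
These guarantees have a price. Our procedure takes time exponential in the number of abstract states, whereas that of \cite{TKZ} takes polynomial time. For general finite systems, the factor $2^n$ is optimal under the Set Cover Conjecture (Section~\ref{sec:code}).

{\bf Brief literature review.} For deterministic systems, minimal rates for invariance are described by topological feedback entropy \cite{NEMM} and invariance entropy \cite{CK}; the two are compared in \cite{CKN}. For uncertain linear systems, \cite{TRZ} gives a lower bound in terms of volumes. Among recent works, \cite{YTM} learns and certifies invariant partitions with few cells, and \cite{Yao} shows that strict invariance entropy of deterministic systems need not be lower semicontinuous in the initial set.

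{\bf Related work:} Zhong, Huang and Zou \cite{ZHZ} extend the formula of \cite{TKZ} to quasi-invariant-partitions. Each of these can be replaced by a partition without increasing the entropy \cite[Cor.~3.4]{ZHZ}, so the gap in (1) applies to them too. They also bound the IE from below by a second entropy, which can be strictly smaller. Rungger and Zamani \cite{RZ} characterize the IE of a finite system by a mean-payoff game, whose graph has on the order of $2^{2^n}$ vertices (see \cite[Sec.~1]{TKZ}). The game viewpoint that we use is theirs; the estimates in (2) are what we add to it. Theorem~\ref{thm:cover} adapts the classical duality of mean-payoff games \cite{EM,Koh,AGG}. The idea of placing a finite abstraction between two disturbance levels is due to Liu \cite{Liu}, who used it for temporal logic synthesis. Monotonicity of the IE under abstraction is proved in \cite{TRZ}.

{\bf Notation:} Logarithms have base $2$, and $[a;b]$ is the set of integers in $[a,b]$. The cardinality of $A$ is $|A|$. For a set-valued map $F$, we put $F(A,u):=\bigcup_{x\in A}F(x,u)$. A family of sets \emph{covers} $S$ if its union contains $S$. We use $\inf\emptyset=\infty$.

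\section{Background on invariance entropy}

An \emph{uncertain control system} has the form
\begin{equation*}
  \Sigma:\quad x_{t+1}\in F(x_t,u_t),
\end{equation*}
where $F:X\times U\rightrightarrows X$ has nonempty values. Fix a nonempty set $Q\subseteq X$. Only the restriction of $F$ to $Q\times U$ will matter. We call $a=(A,u)$ a \emph{safe pair} if $\emptyset\neq A\subseteq Q$ and its \emph{image} $F(a):=F(A,u)$ lies in $Q$. The set $Q$ is \emph{controlled invariant} if each of its points lies in the set of some safe pair.

An \emph{invariant cover} $(\AC,G)$ consists of a finite family $\AC$ that covers $Q$ and a map $G:\AC\to U$ such that every $(A,G(A))$ is safe. We write $T(A):=F(A,G(A))$. If the members of $\AC$ are disjoint, we speak of an \emph{invariant partition}.

Let $\JC$ be a set of words of length $\tau$ over $\AC$. For a proper prefix $\beta$ of a word in $\JC$, let $P_\JC(\beta)$ be the set of all $A$ such that $\beta A$ is again a prefix of a word in $\JC$. The empty word $\emptyset$ counts as a prefix. The set $\JC$ is \emph{spanning} if $P_\JC(\emptyset)$ covers $Q$, and $P_\JC(\beta)$ covers $T(A)$ for each proper prefix $\beta$ ending in $A$. Its \emph{expansion number} is
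\begin{equation*}
  \NC(\JC):=\max_{\alpha\in\JC}\ \prod_{\beta\text{ proper prefix of }\alpha}|P_\JC(\beta)|.
\end{equation*}
Let $\bar r_{\inv}(\tau)$ be the least expansion number of a spanning set of words of length $\tau$. Following \cite{TRZ,TKZ}, the entropy of the cover and the IE of $Q$ are
\begin{equation*}
  \bar h(\AC,G):=\lim_{\tau\to\infty}\frac1\tau\log\bar r_{\inv}(\tau),\qquad
  \bar h_{\inv}(Q):=\inf_{(\AC,G)}\bar h(\AC,G).
\end{equation*}

All graphs below are finite and directed, with nonnegative edge weights and an outgoing edge at every node. We write $w^*(\GC)$ and $w_*(\GC)$ for the largest and smallest mean weight of a cycle in $\GC$. Successively deleting cycles from a path leaves fewer edges than $\GC$ has nodes. Hence the weight $W$ of a path with $N$ edges satisfies
\begin{equation}\label{eq:path}
  Nw_*(\GC)-O(1)\le W\le Nw^*(\GC)+O(1),
\end{equation}
with constants depending only on $\GC$. A \emph{potential at level $\lambda$} is a real function $\phi$ on the nodes with
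\begin{equation*}
  w(i,j)+\phi(j)\le\lambda+\phi(i)\quad\text{for every edge }(i,j).
\end{equation*}
It exists if and only if $w^*(\GC)\le\lambda$. For necessity, sum along a cycle. For sufficiency, let $\phi(i)$ be the largest sum of $w-\lambda$ along a path from $i$.

For an invariant partition, let $D(A)$ be the set of cells that meet $T(A)$. Let $\GC_D$ have an edge of weight $\log|D(A)|$ from $A$ to each member of $D(A)$. Then \cite[Thm.~1]{TKZ} states that $\bar h(\AC,G)=w^*(\GC_D)$.

\section{Entropy of an invariant cover}

In this section, we remove the restriction to partitions. The sets $X$, $U$ and $Q$ are arbitrary.

Fix an invariant cover $(\AC,G)$. A \emph{selection} $\sigma$ assigns to each $A\in\AC$ a subfamily $\sigma(A)\subseteq\AC$ that covers $T(A)$. The graph $\GC_\sigma$ has node set $\AC$ and an edge of weight $\log|\sigma(A)|$ from $A$ to each member of $\sigma(A)$.

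A \emph{barrier} is a nonempty list $\BC=(B_1,\dots,B_s)$ of distinct members of $\AC$ such that the remaining family $\AC_0$ covers none of the sets $T(B_i)$. Let $\kappa_{ij}$ be the least number of members of $\AC_0\cup\{B_1,\dots,B_j\}$ that cover $T(B_i)$. The graph $\HC_\BC$ has node set $[1;s]$ and an edge $(i,j)$ of weight $\log\kappa_{ij}$ whenever $\kappa_{ij}<\infty$. Note that $\kappa_{is}$ is always finite.

\begin{thm}\label{thm:cover}
For every invariant cover $(\AC,G)$,
\begin{equation*}
  \bar h(\AC,G)=\min_\sigma w^*(\GC_\sigma)=\max_\BC w_*(\HC_\BC),
\end{equation*}
where $\sigma$ ranges over the selections and $\BC$ over the barriers.
\end{thm}

\begin{remark}
For a partition, every selection satisfies $\sigma(A)\supseteq D(A)$, so $\sigma=D$ attains the minimum. The same holds for quasi-invariant-partitions. Thus Theorem~\ref{thm:cover} contains the cycle mean formulas of \cite[Thm.~1]{TKZ} and \cite[Thm.~3.2]{ZHZ}.
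\end{remark}

We first show that each selection and each barrier gives a bound.

\begin{lem}\label{lem:weak}
For all $\sigma$ and $\BC$, we have $w_*(\HC_\BC)\le\bar h(\AC,G)\le w^*(\GC_\sigma)$.
\end{lem}

\begin{pf}
Let $\JC$ consist of all paths with $\tau$ nodes in $\GC_\sigma$. Then $P_\JC(\emptyset)=\AC$, and $P_\JC(\beta)=\sigma(A)$ if $\beta$ ends in $A$. So $\JC$ is spanning, and \eqref{eq:path} gives $\log\NC(\JC)\le\tau w^*(\GC_\sigma)+O(1)$.

Now let $\JC$ be any spanning set. The family $P_\JC(\emptyset)$ covers $Q\supseteq T(B_1)$, so it contains some $B_{i_0}$. Suppose that $\beta=B_{i_0}\cdots B_{i_t}$ is a proper prefix. As $P_\JC(\beta)$ covers $T(B_{i_t})$, it contains a member of the barrier. Let $i_{t+1}$ be the largest index of such a member. Then $|P_\JC(\beta)|\ge\kappa_{i_ti_{t+1}}$. We obtain a path with $\tau-1$ edges in $\HC_\BC$ of weight at most $\log\NC(\JC)$. By \eqref{eq:path}, $\log\NC(\JC)\ge\tau w_*(\HC_\BC)-O(1)$. \qed
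\end{pf}

\begin{pf}(of Theorem~\ref{thm:cover})
Define $\Psi:\R^\AC\to\R^\AC$ by
\begin{equation*}
  (\Psi\phi)(A):=\min\Big\{\log|P|+\max_{A'\in P}\phi(A') : P\subseteq\AC\text{ covers }T(A)\Big\}.
\end{equation*}
This map is piecewise affine and nonexpansive in the maximum norm. Kohlberg's theorem \cite{Koh} states that any such map has an invariant half-line: there are $v,\chi\in\R^\AC$ with
\begin{equation}\label{eq:half}
  \Psi(v+t\chi)=v+(t+1)\chi\quad\text{for all }t\ge0.
\end{equation}
Put $\lambda:=\max_A\chi(A)$. Taking $t=0$ gives $\Psi v\le v+\lambda$. The minimizers in $\Psi v$ therefore form a selection $\sigma$ for which $v$ is a potential at level $\lambda$. Hence $w^*(\GC_\sigma)\le\lambda$.

List the sets with $\chi(A)=\lambda$ as $\BC=(B_1,\dots,B_s)$, so that $v(B_1)\le\dots\le v(B_s)$. If $P$ covers $T(B_i)$, then \eqref{eq:half} yields
\begin{equation*}
  \log|P|+\max_{A\in P}\big(v(A)+t(\chi(A)-\lambda)\big)\ge v(B_i)+\lambda\quad\text{for all }t\ge0.
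\end{equation*}
Letting $t\to\infty$, we see that $P$ contains some $B_j$, and that
\begin{equation*}
  \log|P|+\max_{B_j\in P}v(B_j)\ge v(B_i)+\lambda.
\end{equation*}
Thus $\BC$ is a barrier, and $\log\kappa_{ij}+v(B_j)\ge v(B_i)+\lambda$ on every edge of $\HC_\BC$. Summing along cycles gives $w_*(\HC_\BC)\ge\lambda$. Lemma~\ref{lem:weak} completes the proof. \qed
\end{pf}

In constructions, it is convenient to let the same set occur several times, possibly with different inputs. A \emph{coding graph} is a graph whose nodes $i$ carry safe pairs $(A_i,u_i)$ such that
\begin{itemize}
\item the sets $A_i$ cover $Q$;
\item the sets of the successors of $i$ cover $F(A_i,u_i)$;
\item each edge leaving $i$ has weight $w(i)$, the logarithm of the number of successors of $i$.
\end{itemize}
Trajectories can be followed in a coding graph: if $x\in A_i$ and $x'\in F(x,u_i)$, then $x'\in A_j$ for some successor $j$ of $i$.

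\begin{lem}\label{lem:coding}
If a coding graph $\GC$ has $q$ nodes, there is an invariant cover with at most $q$ elements and entropy at most $w^*(\GC)$. Moreover, $\bar h_{\inv}(Q)$ is the infimum of $w^*(\GC)$ over all coding graphs.
\end{lem}

\begin{pf}
Let $\phi$ be a potential at level $w^*(\GC)$, and let $\AC$ be the family of the sets $A_i$. For $A\in\AC$, let $i(A)$ minimize $\phi$ among the nodes with set $A$. Put $G(A):=u_{i(A)}$, and let $\sigma(A)$ consist of the sets of the successors of $i(A)$. Then $A\mapsto\phi(i(A))$ is a potential for $\GC_\sigma$ at level $w^*(\GC)$, and the first claim follows from Lemma~\ref{lem:weak}. The second follows from the first and Theorem~\ref{thm:cover}, since every $\GC_\sigma$ is a coding graph. \qed
\end{pf}

A \emph{split} of a nonempty set $S\subseteq Q$ is a finite set of safe pairs whose sets cover $S$. For a function $V$ from the nonempty subsets of $Q$ to $[0,\infty]$, let
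\begin{equation}\label{eq:L}
  (\LC V)(S):=\inf\Big\{\log|P|+\max_{a\in P}V(F(a)) : P\text{ is a split of }S\Big\}.
\end{equation}
The operator $\LC$ is order preserving and commutes with adding constants. Also, $\LC V$ is monotone with respect to inclusion. Put $V_0:=0$ and $V_{\tau+1}:=\LC V_\tau$. One may read $V_\tau(S)$ as the worst-case number of bits needed for $\tau$ safe steps when the initial state is known to lie in $S$. The finite values of $V_\tau$ are logarithms of integers, so the infima defining them are attained.

\begin{lem}\label{lem:tree}
For every $\tau\in\N$, we have $\bar h_{\inv}(Q)\le V_\tau(Q)/\tau$.
\end{lem}

\begin{pf}
Assume $V_\tau(Q)<\infty$. We build a forest with levels $1,\dots,\tau$. Its roots form an optimal split for $V_\tau(Q)$. The children of a node with pair $a$ on level $t<\tau$ form an optimal split for $V_{\tau-t}(F(a))$. Give each node on level $\tau$ all roots as successors. The result is a coding graph. Each cycle consists of passes through the $\tau$ levels, and each pass has weight at most $V_\tau(Q)$. Now apply Lemma~\ref{lem:coding}. \qed
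\end{pf}

\section{Two-sided bounds: finite case}

In this section, we pass from the entropy of a given cover to the IE of a finite system.

\begin{thm}\label{thm:finite}
Let $U$ be finite, let $Q$ be controlled invariant with $2\le n:=|Q|<\infty$, and put $h:=\bar h_{\inv}(Q)$.
\begin{enumerate}
\item[(a)] For every $\tau\in\N$,
\begin{equation*}
  \frac{V_\tau(Q)-2n\log n}{\tau}\le h\le\frac{V_\tau(Q)}{\tau}.
\end{equation*}
\item[(b)] For every $\ep>0$, there is an invariant cover with $\bar h(\AC,G)\le h+\ep$ and
\begin{equation*}
  |\AC|\le\Big(2+\frac{2\log n}{\ep}\Big)\,n^{4+2h/\ep}.
\end{equation*}
\item[(c)] Given the transition table and $\ep$ with $1/\ep\in\N$, a number in $[h,h+\ep]$ can be computed in time $2^n\,\mathrm{poly}(n,|U|,1/\ep)$.
\end{enumerate}
\end{thm}

Throughout the proof, $\ell:=\log n$. A split can always be thinned to one pair per point, so only splits with at most $n$ pairs are needed in \eqref{eq:L}.

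The proof rests on the next lemma. The function constructed there is a least progress measure in the sense of energy games \cite{BCDGR}. The general bound on such a function is proportional to the number of positions, which here is exponential in $n$. We obtain a much smaller bound because its values cluster around those of the singletons.

\begin{lem}\label{lem:bias}
There is a function $\Phi$ on the nonempty subsets of $Q$ with $0\le\Phi\le2n\ell$ and $\LC\Phi\le h+\Phi$.
\end{lem}

\begin{pf}
Call a real function $V\ge0$ \emph{feasible} if $\LC V\le h+V$.

\emph{Step 1: there is a least feasible function.} The set of invariant covers is finite and nonempty. By Theorem~\ref{thm:cover}, there are a cover $(\AC,G)$ and a selection $\sigma$ with $w^*(\GC_\sigma)=h$. Let $v\ge0$ be a potential at level $h$, and put
\begin{equation*}
  \Phi_0(S):=\min\Big\{\log|P|+\max_{A\in P}v(A): P\subseteq\AC\text{ covers }S\Big\}.
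\end{equation*}
Taking $P=\sigma(A)$ shows that $\Phi_0(T(A))\le h+v(A)$. Using the minimizer for $\Phi_0(S)$ as a split of $S$, we get $\LC\Phi_0(S)\le h+\Phi_0(S)$. So $\Phi_0$ is feasible.

Let $\Phi$ be the pointwise infimum of all feasible functions. It is feasible because $\LC$ preserves order. The function $\Phi_1:=\max\{0,\LC\Phi-h\}$ satisfies $\Phi_1\le\Phi$, and hence $\LC\Phi_1\le\LC\Phi\le h+\Phi_1$. By minimality,
\begin{equation}\label{eq:fix}
  \Phi=\max\{0,\LC\Phi-h\}.
\end{equation}

\emph{Step 2: the values lie in $n$ intervals of length $\ell$.} For $x\in Q$, let $e_x$ minimize $\Phi(F(a))$ among the safe pairs $a$ whose set contains $x$. Then $\LC\Phi(\{x\})=\Phi(F(e_x))$, and $\{e_x:x\in S\}$ is a split of $S$. Together with \eqref{eq:fix} and the monotonicity of $\LC\Phi$, this gives
\begin{equation}\label{eq:cluster}
  \max_{x\in S}\Phi(\{x\})\le\Phi(S)\le\ell+\max_{x\in S}\Phi(\{x\}).
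\end{equation}

\emph{Step 3: if $s\ge0$ and $\Phi$ takes a value above $s$, then it takes one in $(s,s+\ell]$.} Suppose not, and call $S$ \emph{high} if $\Phi(S)>s$. There is $\gamma>0$ with $\Phi(S)\ge s+\ell+\gamma$ for all high $S$. Let $\Phi'$ equal $\Phi-\gamma$ on the high sets and $\Phi$ elsewhere. We show that $\Phi'$ is feasible, which contradicts minimality.

Clearly $0\le\Phi'\le\Phi$. If $S$ is not high, then $\LC\Phi'(S)\le\LC\Phi(S)\le h+\Phi'(S)$. If $S$ is high, take an optimal split $P$ for $\LC\Phi(S)$ with $|P|\le n$, and let $a\in P$. If $F(a)$ is high, then
\begin{equation*}
  \log|P|+\Phi'(F(a))\le h+\Phi(S)-\gamma=h+\Phi'(S).
\end{equation*}
Otherwise, the left-hand side is at most $\ell+s\le\Phi'(S)$. Hence $\LC\Phi'(S)\le h+\Phi'(S)$, as claimed.

\emph{Step 4: conclusion.} Let $p_1\le\dots\le p_n$ be the values of $\Phi$ on the singletons. By \eqref{eq:cluster}, all values of $\Phi$ lie in $\bigcup_i[p_i,p_i+\ell]$. Step 3 with $s=0$ gives $p_1\le\ell$. If $p_{i+1}>p_i+\ell$, then $p_{i+1}$ is the least value above $p_i+\ell$, so Step 3 gives $p_{i+1}\le p_i+2\ell$. Therefore $\Phi\le p_n+\ell\le2n\ell$. \qed
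\end{pf}

\begin{pf}(of Theorem~\ref{thm:finite})
(a) Induction gives $V_\tau\le\tau h+\Phi$. Now use Lemmas~\ref{lem:tree} and~\ref{lem:bias}.

(b) We follow optimal splits for a limited time and then transmit the state exactly. Put $\phi(a):=\Phi(F(a))$. For each safe pair $a$, fix a split $P(a)$ of $F(a)$ that is optimal for $\LC\Phi$ and has at most $n$ pairs. Then
\begin{equation}\label{eq:inner}
  \log|P(a)|+\phi(b)\le h+\phi(a)\quad\text{for }b\in P(a).
\end{equation}
Each $y\in F(a)$ lies in the set of some $b\in P(a)$. The pair $e_y$ from Step 2 thus satisfies
\begin{equation}\label{eq:leaf}
  \phi(e_y)\le\phi(b)\le h+\phi(a).
\end{equation}

Let $H:=\lceil2\ell/\ep\rceil$ and $C:=2\ell(h+\ep)/\ep$. For each $x\in Q$, grow a tree whose root carries $e_x$. The \emph{load} of a node is the sum of the weights of its proper ancestors. A node with pair $a$, depth less than $H$ and load less than $C$ gets one child for each member of $P(a)$. Every other node is a leaf. The successors of a leaf with pair $a$ are the roots belonging to the points of $F(a)$, so its weight is at most $\ell$. This defines a coding graph.

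Consider a cycle with $N$ edges, weight $W$ and $J$ leaves. Summing \eqref{eq:inner} and \eqref{eq:leaf} along it gives $W\le Nh+J\ell$. The cycle contains $J$ disjoint passes from a root to a leaf. Each has at least $H$ edges or weight at least $C$, so $J\le N/H+W/C$. It follows that
\begin{equation*}
  \frac WN\le\frac{h+\ell/H}{1-\ell/C}\le h+\ep,
\end{equation*}
because $\ell/H\le\ep/2$ and $1-\ell/C=(h+\ep/2)/(h+\ep)$.

It remains to count the nodes. In each tree, the numbers $2^{-\text{load}}$ sum to at most $1$ over the nodes of any fixed depth, by induction on the depth. All loads are below $C+\ell$. So each depth contains at most $2^{C+\ell}=n^{3+2h/\ep}$ nodes. There are $n$ trees and at most $H+1$ depths, and Lemma~\ref{lem:coding} gives the required cover.

(c) Let $\lambda_k$ be $\log k$ rounded up to a multiple of $\ep/2$. Define $\tilde V_t$ like $V_t$, with $\lambda_{|P|}$ in place of $\log|P|$. Then $V_t\le\tilde V_t\le V_t+t\ep/2$. For $\tau:=4n^2/\ep$, part (a) yields $\tilde V_\tau(Q)/\tau\in[h,h+\ep]$. For $t\le\tau$, the values of $\tilde V_t$ are multiples of $\ep/2$ in $[0,\tau(\ell+1)]$. There are polynomially many such \emph{levels}.

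We compute $\tilde V_{t+1}$ from $\tilde V_t$ by the inclusion--exclusion method of \cite{BHK}. For a level $r$, let $\DC_r$ consist of $\emptyset$ and all $A$ for which some $(A,u)$ is safe with $\tilde V_t(F(A,u))\le r$. This family is closed under taking subsets. Hence $\tilde V_{t+1}(S)$ is the least value of $\lambda_k+r$, with $k\le n$, such that $S$ is a union of $k$ members of $\DC_r$. The number of $k$-tuples from $\DC_r$ with union $S$ is
\begin{equation}\label{eq:ie}
  \sum_{Y\subseteq S}(-1)^{|S\setminus Y|}z_r(Y)^k,\qquad z_r(Y):=|\{A\in\DC_r:A\subseteq Y\}|.
\end{equation}
Both sums over subsets can be tabulated for all arguments with $O(n2^n)$ additions and subtractions, by summing out one element of $Q$ at a time. The integers involved have $O(n^2)$ bits. Repeating this for all $t$, $r$ and $k$ gives the stated time. \qed
\end{pf}

\section{Two-sided bounds: continuous case}\label{sec:cont}

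In this section, we enclose the IE of a nonlinear system between the entropies of two finite systems.

Let $X=\R^d$, equipped with a norm whose closed unit ball is $\B$. Let $Q\subset\R^d$ and $U\subset\R^m$ be compact. Assume that $F$ has compact values and is continuous on $Q\times U$ in the Hausdorff distance $d_H$. Fix a modulus $\omega$, with $\omega(\eta)\to0$ as $\eta\to0$, such that
\begin{equation*}
  d_H(F(x,u),F(x',u'))\le\omega(\eta)\quad\text{if }\|x-x'\|\le\eta\text{ and }\|u-u'\|\le\eta.
\end{equation*}
For $\rho\ge0$, consider
\begin{equation*}
  \Sigma_\rho:\quad x_{t+1}\in F_\rho(x_t,u_t):=F(x_t,u_t)+\rho\B,
\end{equation*}
and let $h(\rho)$ be the IE of $Q$ for $\Sigma_\rho$. This setting includes $x_{t+1}\in f(x_t,u_t)+\rho W$ for continuous $f$ and any convex body $W=-W$.

A coding graph for $\Sigma_\rho$ is also one for every smaller radius, so $h$ is nondecreasing. Let $\rho^*$ be the supremum of the radii for which $Q$ is controlled invariant, and assume $\rho^*>0$. For $\rho>\rho^*$, we have $h(\rho)=\infty$. For $\rho<\rho^*$, continuity gives each point of $Q$ a relative neighborhood with a safe input, so $h(\rho)<\infty$ by compactness.

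\emph{Data at resolution $\eta>0$} consist of finite $\eta$-dense sets $Z\subseteq Q$ and $U_\eta\subseteq U$, and nonempty compact sets $E(z,v)$ with
\begin{equation*}
  d_H(E(z,v),F(z,v))\le\eta\quad\text{for }(z,v)\in Z\times U_\eta.
\end{equation*}
For $r\ge\eta$, the finite system $\hat\Sigma_r$ has states $Z\cup\{\bot\}$, inputs $U_\eta$ and transitions
\begin{equation*}
  \hat F_r(z,v):=\begin{cases}(E(z,v)+r\B)\cap Z&\text{if }E(z,v)+r\B\subseteq Q,\\ \{\bot\}&\text{otherwise.}\end{cases}
\end{equation*}
These sets are nonempty because $r\ge\eta$. Let $\hat h(r)$ be the IE of $Z$ for $\hat\Sigma_r$, and put
\begin{equation*}
  \delta:=2\eta+\omega(\eta),\qquad h_\eta^-(\rho):=\hat h(\rho-\delta),\qquad h_\eta^+(\rho):=\hat h(\rho+\delta).
\end{equation*}
When finite, these two numbers are cycle means by Theorem~\ref{thm:cover}, and Theorem~\ref{thm:finite} computes them to any accuracy.

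\begin{thm}\label{thm:cont}
Under the assumptions of this section, the following holds for every choice of the data.
\begin{enumerate}
\item[(a)] For every $\rho\ge2\delta$,
\begin{equation*}
  h(\rho-2\delta)\le h_\eta^-(\rho)\le h(\rho)\le h_\eta^+(\rho)\le h(\rho+2\delta).
\end{equation*}
The last two inequalities hold for all $\rho\ge0$.
\item[(b)] As $\eta\to0$, both bounds converge to $h(\rho)$ at every continuity point $\rho\in(0,\rho^*)$ of $h$. This excludes at most countably many $\rho$.
\item[(c)] For almost every $\rho\in(0,\rho^*)$,
\begin{equation*}
  \limsup_{\eta\to0}\frac{h_\eta^+(\rho)-h_\eta^-(\rho)}{\delta}\le4h'(\rho)<\infty.
\end{equation*}
If $F$ is Lipschitz and $\omega$ is chosen linear, the gap is thus $O(\eta)$.
\item[(d)] If $2\delta\le a<b<\rho^*-2\delta$, then
\begin{equation*}
  \int_a^b\big(h_\eta^+(\rho)-h_\eta^-(\rho)\big)\,\mathrm d\rho\le4\delta\,h(b+2\delta).
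\end{equation*}
\end{enumerate}
\end{thm}

We need the following version of the comparison in \cite{Liu}.

\begin{lem}\label{lem:sandwich}
For $r\ge\delta$, we have $h(r-\delta)\le\hat h(r)\le h(r+\delta)$.
\end{lem}

\begin{pf}
By Lemma~\ref{lem:coding}, it suffices to transfer coding graphs without increasing $w^*$.

Take a coding graph for $\hat\Sigma_r$ and a nearest point map $\pi:Q\to Z$. Replace each pair $(A,v)$ by $(\pi^{-1}(A),v)$. Let $z=\pi(x)\in A$ and $y\in F_{r-\delta}(x,v)$. The distance from $y$ to $E(z,v)$ is at most $r-\delta+\omega(\eta)+\eta=r-\eta$. Since $(A,v)$ is safe, $E(z,v)+r\B\subseteq Q$. Hence $y\in Q$ and $\pi(y)\in\hat F_r(z,v)$. So the same edges form a coding graph for $\Sigma_{r-\delta}$.

Now take a coding graph for $\Sigma_{r+\delta}$. Replace each pair $(A,u)$ by $(A\cap Z,v)$, where $v\in U_\eta$ and $\|u-v\|\le\eta$. Delete the nodes whose sets become empty. For $z\in A\cap Z$,
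\begin{equation*}
  E(z,v)+r\B\subseteq F_{r+\delta}(z,u)\subseteq Q.
\end{equation*}
Thus the new pair is safe for $\hat\Sigma_r$. Its image lies in $F_{r+\delta}(A,u)\cap Z$, which the surviving successors cover. We obtain a coding graph for $\hat\Sigma_r$ with no new cycles and no larger weights. \qed
\end{pf}

\begin{pf}(of Theorem~\ref{thm:cont})
Part (a) is Lemma~\ref{lem:sandwich} with $r=\rho\pm\delta$. On $(0,\rho^*)$, the function $h$ is finite and monotone. It therefore has at most countably many discontinuities, and it is differentiable almost everywhere by Lebesgue's theorem. With (a), this gives (b) and (c). The integral in (d) is at most
\begin{equation*}
  \int_a^b\big(h(\rho+2\delta)-h(\rho-2\delta)\big)\,\mathrm d\rho
  =\int_{b-2\delta}^{b+2\delta}h-\int_{a-2\delta}^{a+2\delta}h\le4\delta\,h(b+2\delta),
\end{equation*}
which finishes the proof. \qed
\end{pf}

\begin{remark}\label{rem:data}
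The data $E=F+\eta\B$ are valid both for $F$ and for $F+2\eta\B$, with the same modulus. Any interval certified from these data alone must therefore contain both $h(\rho)$ and $h(\rho+2\eta)$. In Section~\ref{ex:queue}, these values differ by $2\eta$. So no method working from such data can improve on the linear rate in (c).
\end{remark}

\section{Relationship with the earlier bounds}

In this section, we compare our bounds with the two settings of \cite{TKZ}. We first show that optimizing over partitions cannot replace the use of covers.

\begin{prop}\label{prop:gap}
For every integer $K\ge2$, there is a finite system with $n=|Q|=K^2$ and $\bar h_{\inv}(Q)=0$ such that every invariant partition has entropy at least $\frac14\log n$.
\end{prop}

\begin{pf}
Let $Q=[1;K]^2$, with rows $R_i$ and columns $C_i$. The inputs are these $2K$ lines. Put $F(x,R_i)=C_i$ for $x\in R_i$ and $F(x,C_i)=R_i$ for $x\in C_i$. All other transitions leave $Q$. The lines form an invariant cover in which each image is a single member. Hence the IE is zero.

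In an invariant partition, each cell lies in the line that is its input. Let $r_i$ count the points of $R_i$ whose cell has a column as input. These points lie in different cells. Likewise, let $c_i$ count the points of $C_i$ whose cell has a row as input. Every point is counted exactly once, so $r_i+c_i\ge K$ for some $i$.

Suppose that there are cells $A$ and $A'$ with inputs $R_i$ and $C_i$. They form a cycle in $\GC_D$, and $|D(A)|\,|D(A')|\ge(c_i+1)(r_i+1)>K$. Its mean exceeds $\frac12\log K$. Suppose instead that no cell has input $C_i$. Then $C_i$ meets $K$ cells, and the cell of $(i,i)$ has input $R_i$. This cell carries a loop of weight $\log K$. The case in which no cell has input $R_i$ is symmetric. \qed
\end{pf}

Next, let $F=\{f\}$ be deterministic in the setting of Section~\ref{sec:cont}. Let $r^\circ(\tau)$ be the least number of input sequences such that, for each $x_0\in Q$, one of them gives $x_1,\dots,x_\tau\in\operatorname{int}Q$. The number $h^\circ:=\inf_\tau\tau^{-1}\log r^\circ(\tau)$ is the version of IE that \cite{CKN} identifies with topological feedback entropy. Our upper bounds converge to it without any exceptional case.

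\begin{prop}
For deterministic $F$ as above, $h_\eta^+(\eta)\ge h^\circ$ and $\lim_{\eta\to0}h_\eta^+(\eta)=h^\circ$.
\end{prop}

\begin{pf}
By Theorem~\ref{thm:cont}(a), it suffices to prove $\inf_{\rho>0}h(\rho)=h^\circ$.

Let $\GC$ be a coding graph for $\Sigma_\rho$ with $\rho>0$. Its pairs satisfy $f(A,u)\subseteq\operatorname{int}Q$. Hence $r^\circ(\tau)$ is at most the number of paths with $\tau$ nodes. Over all such paths from a fixed node, the numbers $2^{-\text{weight}}$ sum to $1$. By \eqref{eq:path}, there are at most $2^{\tau w^*(\GC)+O(1)}$ paths. So $h^\circ\le h(\rho)$.

Conversely, fix $\tau$ with $r^\circ(\tau)<\infty$ and an optimal set of sequences. By continuity, each $x\in Q$ has a relative neighborhood and a radius $\rho_x>0$ such that one of these sequences keeps all trajectories of $\Sigma_{\rho_x}$ from that neighborhood in $Q$ for $\tau$ steps. Compactness gives a common radius $\rho>0$. For $\Sigma_\rho$, we split $Q$ once according to the sequences and use a single pair at each later step. Thus $V_\tau(Q)\le\log r^\circ(\tau)$, and Lemma~\ref{lem:tree} gives $h(\rho)\le\tau^{-1}\log r^\circ(\tau)$. \qed
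\end{pf}

\section{Examples}

The three examples in this section show how far Theorems~\ref{thm:finite} and~\ref{thm:cont} can be improved.

\subsection{A scalar system with linearly growing entropy}\label{ex:queue}

Let $Q=[-1,2]\cup[9,12]$, and write $x=10s+y$ with $s\in\{0,1\}$ and $y\in[-1,2]$. The inputs are $(v,a)\in\{0,1\}^2$, and
\begin{equation*}
  F(x,(v,a)):=\begin{cases}
  \{5\}&\text{if }v\ne s,\\
  \{10s+\max\{y,0\}\}&\text{if }v=s,\ a=0,\\
  \{0,10\}+\max\{y-1,0\}&\text{if }v=s,\ a=1.
  \end{cases}
\end{equation*}
This map is Lipschitz on $Q\times U$. The controller must always know $s$, and lowering $y$ makes $s$ uncertain.

\begin{prop}
For $0<\rho<1$, we have $h(\rho)=\rho$, while every invariant partition for $\Sigma_\rho$ has entropy at least $1$.
\end{prop}

\begin{pf}
Put $b_0=2$ and $b_{t+1}=b_t+\rho-a_t$, where $a_t=1$ if $b_t+\rho>2$ and $a_t=0$ otherwise. Then $b_t\in(1,2]$ for all $t$, so $\sum_{t<\tau}a_t\le1+\tau\rho$. The input $(s,a_t)$ maps $10s+[-1,b_t]$ into one set of the form $10s'+[-1,b_{t+1}]$ if $a_t=0$, and into two such sets if $a_t=1$. Hence $V_\tau(Q)\le2+\tau\rho$, and $h(\rho)\le\rho$ by Lemma~\ref{lem:tree}.

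The set of a safe pair lies in one component of $Q$. So in any coding graph, the nodes with $a=1$ have weight at least $1$. Follow the trajectory that starts at $x=2$, keeps $s=0$ and always receives the disturbance $+\rho$. It satisfies $2\ge y_{t+1}\ge y_t-a_t+\rho$, where $a_t$ is now the input of the current node. Thus $\sum_{t<\tau}a_t\ge\tau\rho$, and \eqref{eq:path} gives $w^*\ge\rho$.

Finally, let $A$ be a cell on a cycle of $\GC_D$. If its input has $a=1$, then $|D(A)|\ge2$. Suppose $a=0$. Since $A$ meets an image, it contains a point with $y\ge-\rho$. This point also lies in $T(A)$, so $A\in D(A)$. But $\sup T(A)\ge\sup A+\rho$, so $T(A)\not\subseteq A$. Again $|D(A)|\ge2$. \qed
\end{pf}

Partitions thus overestimate the IE by a factor of at least $1/\rho$ here, however the cells are shaped.

\subsection{A finite system that needs large covers}

The next construction uses polynomial fingerprints, a standard device in communication complexity \cite{KN}. Its input set is large, which Theorem~\ref{thm:finite}(b) allows.

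\begin{prop}\label{prop:size}
Let $K\ge2$ be an integer, $h=\log K$ and $\ep>0$. There are finite systems with IE $h$ and arbitrarily large $n=|Q|$ for which every invariant cover of entropy at most $h+\ep$ has at least $n^{h/(15\ep)}/(2K)$ elements.
\end{prop}

\begin{pf}
Take a prime $p$, and put $L:=\lfloor\log p/(5\ep)\rfloor$. For large $p$, we have $1\le L\le\sqrt p$ and $K\le\sqrt p$. Fix a set $\Gamma\subset\Fp$ of $K$ \emph{symbols}, and let
\begin{equation*}
  Q:=[1;L]\times\Fp\times\Fp\times\Gamma,\qquad\text{so that } n\le p^3.
\end{equation*}
An input is a pair $(c,g)$, where $c\in\Gamma$ and $g$ is a polynomial over $\Fp$ of degree less than $L$. At the state $(t,j,y,b)$, this input leads out of $Q$ if $c\neq b$, or if $t=L$ and $g(j)\neq y$. Otherwise, the successor set is
\begin{align*}
  &\{(t+1,j,jy+b',b'):b'\in\Gamma\}&&\text{if }t<L,\\
  &\{(1,j',b',b'):j'\in\Fp,\ b'\in\Gamma\}&&\text{if }t=L.
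\end{align*}
For a word $\beta=b_1\cdots b_t$ with $1\le t\le L$, put $g_\beta(j):=\sum_{s=1}^tb_sj^{t-s}$ and $x_\beta(j):=(t,j,g_\beta(j),b_t)$.

The set of a safe pair contains only one symbol, and its image contains all $K$. Hence all weights in a coding graph are at least $\log K$. Conversely, take the sets $\{x_\beta(j):j\in\Fp\}$ with inputs $(b_t,g_\beta)$, and all singletons with safe inputs. Each of their images is covered by $K$ of these sets. So the IE is $h$.

Now take a cover of entropy at most $h+\ep$. By Theorem~\ref{thm:cover}, it carries a coding graph with $w^*\le h+\ep$. We run a random walk on this graph, in rounds of $L$ steps. A round starts at a node whose set contains a state with $t=L$. At its start, $\beta$ is empty and $J=\Fp$.

In one step from a node $i$, draw $b\in\Gamma$ uniformly and append it to $\beta$. The states $x_\beta(j)$, $j\in J$, lie in the image of $i$. They are covered by those successors whose input has symbol $b$; let $k_b$ be their number. Move to a successor that contains the most of these states, breaking ties in a fixed order. Keep in $J$ only the indices of the states it contains. Thus $|J|$ shrinks by a factor of at most $k_b$ and stays positive. In particular, the next round can start where this one ends.

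We have $\sum_bk_b=2^{w(i)}$. By Jensen's inequality, the conditional expectation of $\log k_b$ is at most $w(i)-h$. Call the final value of $\log(p/|J|)$ the \emph{loss} of a round. By \eqref{eq:path}, the expected total loss of $N$ rounds is at most
\begin{equation*}
  NL\ep+O(1)\le\tfrac N5\log p+O(1).
\end{equation*}
Taking $N$ large, we find a starting node from which a round has expected loss at most $\frac14\log p$. By Markov's inequality, at least half of the $K^L$ words $\beta$ then end with $|J|\ge\sqrt p\ge L$.

For such a word, the polynomial in the input of the final node agrees with $g_\beta$ on $J$, because that node carries a safe pair. Both polynomials have degree less than $L$, so they are equal. These words therefore end at pairwise different nodes. The cover has at least
\begin{equation*}
  \frac{K^L}{2}\ge\frac{p^{h/(5\ep)}}{2K}\ge\frac{n^{h/(15\ep)}}{2K}
\end{equation*}
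elements. \qed
\end{pf}

\subsection{A piecewise affine system in five dimensions}

Theorem~\ref{thm:cont}(b) excludes some disturbance levels. We now show that no algorithm handles all of them, even with exact data. Words are encoded by affine maps, in the spirit of Paterson \cite{Pat}.

\begin{prop}\label{prop:undec}
Fix an integer $K\ge2$. Consider systems on $\R^5$ with the maximum norm, where $U$ is finite, $Q$ is a finite union of rational boxes, and $F$ is given on $Q$ by finitely many continuous piecewise affine maps with rational coefficients. It is undecidable whether $h(1)=0$ or $h(1)=\log K$, even if one of the two is known to hold and $\rho^*\ge2$.
\end{prop}

\begin{pf}
We reduce from Post's correspondence problem \cite{Post}. Given pairs $(p_i,q_i)$ of nonempty words over $\{1,2\}$, it is undecidable whether $p_{i_k}\cdots p_{i_1}=q_{i_k}\cdots q_{i_1}$ for some nonempty sequence of indices. For a word $w$ of length $|w|$, put $[w]:=\sum_jw_j3^{-j}$. This encoding is injective, and $[ww']=[w]+3^{-|w|}[w']$. Let
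\begin{align*}
  \theta(p,q)&:=([p],-[p],[q],-[q]),\\
  \Lambda_i&:=\operatorname{diag}(3^{-|p_i|},3^{-|p_i|},3^{-|q_i|},3^{-|q_i|}),\\
  \mu(y)&:=\max\{0,\,y_1+y_4,\,y_2+y_3\}.
\end{align*}
Then $\theta(p_ip,q_iq)=\Lambda_i\theta(p,q)+\theta(p_i,q_i)$. Also, $\mu(\theta(p,q))=0$ if and only if $p=q$.

Let $Q$ be the union of the boxes $[10s-2,10s+2]\times[-5,5]^4$, $s\in[0;K]$. We call $s$ the \emph{mode} and write $y$ for the last four coordinates. An input consists of $v\in[1;K]$ and one of the actions below. In mode $0$, put $F=\{0\}$. In mode $s\ge1$, put $F=\{(5,0,0,0,0)\}$, which lies outside $Q$, if $v\ne s$. If $v=s$, let
\begin{align*}
  \mathsf{start}_i:\quad&F=M\times\{\theta(p_i,q_i)-\mathbf 1\},\\
  \mathsf{add}_i:\quad&F=M\times\{\Lambda_iy+\theta(p_i,q_i)-\mathbf 1\},\\
  \mathsf{stop}:\quad&F=\{(0,\,4+\mu(y),\,0,\,0,\,0)\},
\end{align*}
where $M=\{10,20,\dots,10K\}$ and $\mathbf 1=(1,1,1,1)$. With the correct $v$, the actions $\mathsf{start}_i$ are safe for $\rho\le2$. So $\rho^*\ge2$, and the partition into modes gives $h(1)\le\log K$. For $\rho=1$, the actions $\mathsf{add}_i$ are safe as well, since $5/3+3<5$. The action $\mathsf{stop}$ is then safe exactly when $\mu(y)=0$.

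Suppose that $i_1,\dots,i_k$ is a solution. Apply $\mathsf{start}_{i_1},\mathsf{add}_{i_2},\dots,\mathsf{add}_{i_k},\mathsf{stop}$, splitting by mode at each step. Outside mode $0$, induction gives $y\le\theta(p,q)$ componentwise, where $p$ and $q$ are the words built so far. Hence $\mathsf{stop}$ is safe. Afterwards the state remains in mode $0$, where one pair suffices. So $V_\tau(Q)$ is bounded, and $h(1)=0$.

Suppose that there is no solution. In any coding graph, follow a trajectory that starts in mode $1$ with $y=\mathbf 1$ and always receives the disturbance $+\mathbf 1$ in $y$. Before the first $\mathsf{start}$, the sums $y_1+y_2$ and $y_3+y_4$ stay positive, so $\mu(y)>0$. From then on, $y=\theta(p,q)$ with $p\neq q$, so again $\mu(y)>0$. No node on this path can therefore use $\mathsf{stop}$. The image of each such node meets all modes $1,\dots,K$, while the set of a safe pair meets at most one of them. All weights on the path are thus at least $\log K$, and $h(1)=\log K$. \qed
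\end{pf}

As $K$ is arbitrary, no algorithm computes the IE of such systems within any fixed additive error.

\section{Pseudo-code and complexity}\label{sec:code}

Algorithm~\ref{alg} combines Theorems~\ref{thm:finite}(c) and~\ref{thm:cont}(a). It requires $\rho\ge2\delta$ and $1/\ep\in\N$. Its output encloses $h(\rho)$ at every such $\rho$, exceptional or not, so the accuracy achieved can be read off from the result.

\begin{algorithm}
\caption{Enclosure of the IE of $\Sigma_\rho$}\label{alg}
\textbf{Input:} $\rho$, $\eta$, $\omega(\eta)$, $\ep$, $Q$, data $(Z,U_\eta,E)$ with $n=|Z|\ge2$\\
\textbf{Output:} an interval containing $h(\rho)$
\begin{algorithmic}[1]
\State $\delta\gets2\eta+\omega(\eta)$, \ $\tau\gets4n^2/\ep$
\ForAll{$r\in\{\rho-\delta,\rho+\delta\}$}
  \State build $\hat\Sigma_r$
  \If{some $z\in Z$ has no safe input}
    \State $g_r\gets\infty$
  \Else
    \State compute $\tilde V_1,\dots,\tilde V_\tau$ using \eqref{eq:ie}
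    \State $g_r\gets\tilde V_\tau(Z)/\tau$
  \EndIf
\EndFor
\State \Return $[\,g_{\rho-\delta}-\ep,\ g_{\rho+\delta}\,]$
\end{algorithmic}
\end{algorithm}

{\bf Running time:} One can choose $n=O(\eta^{-d})$ and $|U_\eta|=O(\eta^{-m})$. Let $F$ be Lipschitz and take $\eta=\ep$. For almost every $\rho\in(0,\rho^*)$, the interval then has length $O(\ep)$. Once the two abstractions are built, computing it takes time $\exp(O(\ep^{-d}))$.

{\bf Necessity of the factor $2^n$:} Let sets $Q_u$, $u\in U$, cover an $n$-element set $Q$, and let $k$ be the size of a smallest subcover. Put $F(x,u)=Q$ for $x\in Q_u$, and let all other transitions leave $Q$. Every node of a coding graph needs $k$ successors, and $k$ suffice. So the IE is $\log k$, and accuracy $\ep=1/(2n)$ determines $k$. The task in Theorem~\ref{thm:finite}(c) is therefore NP-hard. Replacing $2^n$ by $c^n$ with a constant $c<2$ would solve all set cover instances in time $c^n\,\mathrm{poly}(n,|U|)$. This would refute the Set Cover Conjecture \cite{Cyg}.

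\section{Conclusion and future work}

We extended the cycle mean formula of \cite{TKZ} from partitions to all invariant covers and showed that partitions alone can be arbitrarily conservative. For finite systems, we bounded the finite-horizon error and the size of near-optimal covers, and gave a singly exponential approximation algorithm. For continuous systems with a disturbance ball, we obtained upper and lower bounds that converge outside a countable set of radii.

Two limitations remain. The lower bound needs a disturbance that acts in all directions, so it does not apply to deterministic or degenerately disturbed systems. Also, the algorithm is feasible only for small abstractions, and we have not tested it numerically. It would be useful to know for which classes of systems simple covers, such as covers by boxes, already approach the IE.

\end{document}
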